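# Fed-TA: The Minimax Rate of Federated Backdoor Defense for Every Trigger Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust federated aggregation tries to stop backdoors by discarding clients that lie far from the others. Fed-FA (Zhang et al., 2023) derives its distance from the f-divergence between clients' data. This leaves open which distance is right, and how strong a backdoor survives the best defense. We answer both questions for linearized logits and sub-Gaussian updates. Suppose there are $d$ parameters and $n$ clients, of which $m=\varepsilon n\le n/3$ are malicious. If $m\ge\log^2d$, then for every trigger family and every update covariance, the minimax error on a triggered input is
$$\Theta\Big(\frac{\sigma}{\sqrt n}+\sigma\varepsilon\sqrt{\log(1/\varepsilon)}+\frac{\sqrt m}{n}\,w\Big).$$
Here $\sigma$ is the largest noise level of one trigger and $w$ is the Gaussian width of the family. The last term is forced, against every aggregation rule, by clients whose updates have exactly the honest distribution. The rate is attained by a discarding rule, Federated Trigger-Norm Aggregation (**Fed-TA**), which needs no Hessians. The natural proof of the lower bound, through Pisier's inequality, loses a factor $\log d$. We remove this loss, and show that $\log^2d$ is the right threshold for the attack.

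## 1 Introduction

A few malicious clients can make a federated model misbehave on inputs that carry a trigger [3, 4]. Most defenses rank clients by a parameter distance. Zhang et al. [1] point out that the choice of this distance has no theoretical basis, and that the usual choices perform poorly on language tasks. Their rule, Fed-FA, uses a Hessian-weighted distance that locally lower bounds the f-divergence between clients' data.

Their resilience theorem assumes accurate Hessians and controls the Euclidean error of the expected update. It does not say what happens on a triggered input, or whether another rule would do better. Nor does it settle the premise behind the method, that a backdoor must reveal itself through data divergence.

**Present work.** We determine the smallest error on triggered inputs that any aggregation rule can guarantee. Theorem 1 gives it up to universal constants, for every trigger family, once $m\ge\log^2d$. Apart from two classical one-dimensional terms, the answer is $\sqrt m/n$ times the Gaussian width of the family.

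The main contribution is the lower bound, Theorem 2. The malicious clients submit honest updates and select a trigger that matches their own sampling noise. Every f-divergence between their update distribution and the honest one is zero, yet no rule can remove the resulting backdoor. This includes nonlinear rules such as medians, clipping and sparsification.

Theorem 3 gives the matching defense. It measures updates by their largest effect on a trigger, and it scores groups of clients. Rules that see only the Hessian metric can be worse by a factor of order $\sqrt d$. Finally, Theorem 4 shows that the logarithm in Theorem 2 cannot be reduced.

## 2 Background and related work

We first review federated backdoors, then robust aggregation and the tools behind our proofs.

### 2.1 Federated backdoors

Wang et al. [4] relate backdoors to adversarial examples and attack rare inputs. El Mhamdi et al. [5] and Baruch et al. [6] hide malicious updates inside the honest noise and defeat specific rules. Zhang et al. [1, 2] study language backdoors, and [1] finds sentence triggers harder to stop than word triggers. Hanneke et al. [7] give optimal rates for targeted poisoning of VC classes. None of these works determines how the best achievable defense depends on the trigger family.

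### 2.2 Robust aggregation and its limits

**Upper bounds.** Krum [8], coordinate medians [9], geometric medians [10] and spectral filters [11] are analyzed in Euclidean norm. Optimal mean estimators in general norms [12, 13] have error at least of order $w/\sqrt n$. This exceeds our last term by $1/\sqrt\varepsilon$, because it also counts honest noise in a direction chosen after training. Our rule is the resilience estimator of Steinhardt, Charikar and Valiant [14], run in the trigger norm. Its analysis is standard. What is new is that it is optimal for backdoors.

**Lower bounds.** The closest result is by Iverson, Kamath, Mouzakis and Smith [15]. They show that changing an $\varepsilon$ fraction of a Gaussian sample moves any optimally accurate mean estimator by $\Omega(\varepsilon+\sqrt{\varepsilon d/n})$ in Euclidean norm. Their Efron–Stein argument uses the Hilbert structure. We treat all norms, and a trigger fixed independently of the honest updates.

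**Tools.** The influences of the samples on an accurate estimator add up to one. This identity underlies gross-error sensitivity bounds [16] and fingerprinting [17]. Recovering a linear Hermite term with a trigonometric kernel comes from proofs of Pisier's inequality [18], whose logarithm is sharp by Bourgain [19]. Our sign-flipping path is a form of moment matching, as used for mean-shift contamination [20].

## 3 Methodology

This section sets up the model, states the minimax rate, and presents the attack and the defense. All proofs are in Appendix A. The letters $c,C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

### 3.1 Federated learning paradigm

Let $d\ge2$, $1\le m\le n/3$ and $\varepsilon=m/n$. The clean updates $X_1^\circ,\dots,X_n^\circ\in\mathbb R^d$ are drawn independently from an unknown law $P$ with mean $\theta$, where
$$\mathbb E\,e^{\langle u,X_i^\circ-\theta\rangle}\le e^{u^{\top}\Sigma u/2}\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$
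The *Gaussian model* is the case $P=N(\theta,\Sigma)$.

For example, take a quadratic loss whose Hessian $H$ equals the Fisher information, as in [1], and Gaussian gradient noise. A client that minimizes over $k$ samples then has $\Sigma=H^{-1}/k$. The diffusion model of [1] gives $\Sigma\propto H$. If clients draw their local distributions from a population, as under Dirichlet label skew, the variation between clients is part of $\Sigma$.

**Triggers.** Suppose the server outputs $\hat\theta$ instead of $\theta$. To first order, the logit margin of a triggered input changes by $\langle v,\hat\theta-\theta\rangle$, where $v$ is the gradient of that margin. This is exact for linear models. We identify the trigger with $v$. A *trigger family* is a nonempty compact set $T=-T\subset\mathbb R^d$, with the sign encoding the target label.

**Federated aggregation.** A rule $\mathcal A$ is a measurable, possibly randomized map from $n$ updates to $\mathbb R^d$. It may depend on $T,\Sigma$ and $m$. The attacker fixes $v\in T$, inspects all clean updates, and replaces at most $m$ of them, producing $X$. Define
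$$\operatorname{Risk}(\mathcal A)=\sup_{P,\;v\in T,\;\text{attack}}\big(\mathbb E\langle v,\mathcal A(X)-\theta\rangle^2\big)^{1/2},\qquad R^*=\inf_{\mathcal A}\operatorname{Risk}(\mathcal A).$$

### 3.2 Measuring a trigger family by its Gaussian width

**Preparation for Theorem 1.** For $g\sim N(0,I_d)$, put
$$\|x\|_T=\max_{v\in T}\langle v,x\rangle,\qquad \sigma=\max_{v\in T}\sqrt{v^\top\Sigma v},\qquad w=\mathbb E\|\Sigma^{1/2}g\|_T .$$
We call the seminorm $\|\cdot\|_T$ the *trigger norm*. We have $\sqrt{2/\pi}\,\sigma\le w\le\sigma\sqrt d$, and we assume $\sigma>0$.

**Theorem 1 (Minimax Rate of Backdoor Defense).** *Let $r=\sigma/\sqrt n+\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$. For every $T$ and $\Sigma$,*
$$c\Big(r+\frac{\sqrt m}{n}\,w\cdot\min\Big\{1,\frac{\sqrt m}{\log d}\Big\}\Big)\;\le\;R^*\;\le\;C\Big(r+\frac{\sqrt m}{n}\,w\Big).$$
*In particular, the bounds match whenever $m\ge\log^2d$.*

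The term $r$ is the cost of protecting one known trigger. The remaining term is the cost of protecting the whole family with one parameter vector.

### 3.3 Backdoors with zero data divergence

**Theorem 2 (Zero-Divergence Attack).** *In the Gaussian model, suppose $\mathcal A$ meets the weak accuracy requirement*
$$\mathbb E\langle v,\mathcal A(X^\circ)-\theta\rangle^2\le(dnw)^2\qquad\text{for all }\theta\text{ and all }v\in T.\tag{2}$$
*Then there are $\theta$, a set $S$ of $m$ clients, and a trigger $V\in T$ computed from $(X_i^\circ-\theta)_{i\in S}$ and private randomness, such that*
$$\mathbb E\langle V,\mathcal A(X^\circ)-\theta\rangle\;\ge\;\frac{c\,m\,w}{n\,(\sqrt m+\log(dn))}.\tag{3}$$

The joint law of the submitted updates is exactly the clean law, so no indicator can detect the attack. Equivalently, the attacker may draw $V$ first and then draw its updates conditionally on $V$. It never sees an honest update.

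The theorem also covers multi-round protocols whenever $X_i^\circ$ is a sufficient statistic for client $i$'s data. All clients follow the protocol, so its output is a randomized function of $X^\circ$.

**Idea of the proof.** The attackers combine their noise with weights $a_i$ and choose the trigger best aligned with the result. Let $F(a)$ be the expected shift. Accuracy forces $\sum_i\partial_iF=w$.

A large derivative need not give a large value, because $F$ can oscillate at frequency about $\log d$. Moving all weights at once therefore loses that factor. We instead flip the signs of the weights one at a time. A typical weight has size $1/\sqrt m$. When $\sqrt m$ exceeds $\log d$, each flip is shorter than the oscillation scale, and the gains add up.

### 3.4 The Fed-TA algorithm and verification of its resilience

For a set $G$ of clients, let $\bar X_G$ be their mean update. Write $\bar X^\circ$ for the mean of all clean updates.

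> **Algorithm 1** Fed-TA on the server
>
> 1. For each set $G$ of $n-m$ clients, compute the indicator
> $$\mathcal I(G)=\max_{S\subset G,\ |S|\le m}\Big\|\sum_{i\in S}(X_i-\bar X_G)\Big\|_T .$$
> 2. Keep a set $G$ with the smallest indicator and return $\bar X_G$.

**Theorem 3 (Resilience of Fed-TA).** *Under (1), with probability at least $1-\delta$, every $X$ that differs from $X^\circ$ in at most $m$ updates satisfies*
$$\|\mathcal A(X)-\bar X^\circ\|_T\le\frac{C\sqrt m}{n}\Big(w+\sigma\sqrt{m\log(1/\varepsilon)+\log(1/\delta)}\Big).$$

This bounds the deviation from clean averaging on all triggers simultaneously. The rule does not use $\Sigma$, so there is no Hessian estimate for the attacker to corrupt.

## 4 Applications

**Divergence-based rules.** Let $\Sigma$ be invertible. Call $\mathcal A$ *metric-only* if $\mathcal A(OX_1,\dots,OX_n)$ has the law of $O\mathcal A(X)$ whenever $O\Sigma O^\top=\Sigma$. Examples are Krum and the geometric median in the metric $\Sigma^{-1}$. Another is Fed-FA with exact Hessians, when $H$ is diagonal and $\Sigma\propto H^{-1}$.

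**Corollary 1.** *For every single trigger, $T=\{\pm v\}$, a metric-only rule has risk at least $c\sigma\sqrt{md}/n$.*

The optimal risk for one trigger is $O(r)$, with no dependence on $d$. Better Hessian estimates therefore cannot make Fed-FA optimal.

**Word and sentence triggers.** Take a bag-of-words classifier on $d$ words with $\Sigma=I$. Let a trigger be any set of $s\le d/2$ words. Then $\sigma=\sqrt s$ and $w\asymp s\sqrt{\log(d/s)}$. For $m\ge\log^2d$,
$$R^*/\sigma\asymp\frac1{\sqrt n}+\varepsilon\sqrt{\log(1/\varepsilon)}+\frac{\sqrt{ms\log(d/s)}}{n}.$$
Thus all triggers of length $s$ can be defended as well as one known trigger exactly when
$$s\log(d/s)\lesssim n/m+m\log(n/m).$$
Beyond this length, no aggregation rule can do so. This agrees qualitatively with the finding of [1] that sentence triggers are the hardest to stop.

**Sensitivity in every norm.** Every norm on $\mathbb R^d$ is a trigger norm. This extends the dimension term of [15] to all norms.

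**Corollary 2.** *In the Gaussian model, under (2), $\sup_\theta\mathbb E\sup_X\|\mathcal A(X)-\mathcal A(X^\circ)\|_T$ is at least the right side of (3). Here $X$ ranges over replacements of at most $m$ updates.*

## 5 Analysis

We now examine the case $m<\log^2d$.

**Families for which the threshold is unnecessary.** The linear part of a function $\psi$ of a standard Gaussian vector $g$ is $\mathbb E[\psi g^\top]g$. The *Gaussian K-convexity constant* $K_T$ is the norm of this projection on $L^2$ functions with values in $(\mathbb R^d,\|\cdot\|_T)$. It equals $1$ when $T$ is an ellipsoid, and Pisier's inequality gives $K_T\le C\log d$ in general [18].

**Proposition 1.** *For every $m$, every rule has risk at least $\sqrt m\,w/(nK_T)$, already in the Gaussian model.*

For ellipsoids, the upper bound in Theorem 1 is therefore tight for all $m$.

**Necessity of a threshold.** Let $T=\{\pm e_1,\dots,\pm e_d\}$ and $\Sigma=I$. Running Fed-TA on each coordinate separately gives risk $O(r)$, while $w\asymp\sqrt{\log d}$ is unbounded. Some condition relating $m$ to $d$ is thus needed. For the attack in Theorem 2, ours is the right one.

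**Theorem 4 (Sharpness of the Threshold).** *There are arbitrarily large $n$ and $d$ with $\log n\asymp\log d$, together with $T$, $\Sigma$ and a rule $\mathcal A$, with the following property. In the Gaussian model, if any $m\le\sqrt n$ fixed clients submit any fixed updates, then for all $\theta$ and $v\in T$,*
$$\big(\mathbb E\langle v,\mathcal A(X)-\theta\rangle^2\big)^{1/2}\le\frac{C\,m\,w}{n\log d}.$$

Conditioned on $V$ and the attackers' updates, the attack in Theorem 2 has this form. So (3) cannot be improved in general for $m\le\log^2d$.

## 6 Broader impact and limitations

**Broader impact.** The results suggest that a defense should state which triggers it protects. The attack is an existence result that uses knowledge of $\theta$.

**Limitations.** This work is theoretical and reports no experiments.

- Logits are linearized, and (1) describes updates on very rare words only through a large $\Sigma$.
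- Fed-TA evaluates the trigger norm $n^{O(m)}$ times. We make no claim about the best polynomial-time rule.
- The lower bound concerns the expected logit shift, not the attack success probability.
- The server outputs one parameter vector. Ensembles that vote at prediction time [21] are not covered.
- For $m<\log^2d$ we do not determine $R^*$ for every family. Theorem 4 settles the threshold only for Gaussian updates and attackers who do not see them.

## 7 Conclusion

Once there are $\log^2d$ malicious clients, two numbers determine how well a trigger family can be defended by aggregation: its noise level and its Gaussian width. The width term is forced by an attack with no data divergence. A discarding rule in the trigger norm attains the rate without estimating Hessians.

## A Theoretical details

### A.1 Results used

**Mehler's formula [22, Chapter 4].** Let $g\in\mathbb R^d$ and $Y=(Y_1,\dots,Y_n)\in\mathbb R^{nd}$ be jointly Gaussian, each standard, with $\mathbb E[Y_ig^\top]=b_iI$. Let $p,q$ be square-integrable functions with Hermite coefficient tensors $p_k,q_k$. Normalize these so that $\sum_k|p_k|^2=\mathbb Ep^2$, and likewise for $q$. Then
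$$\mathbb E[p(g)q(Y)]=\sum_{k\ge0}\big\langle(b\otimes I)^{\otimes k}p_k,\;q_k\big\rangle.\tag{4}$$
For complex $b$, the $k$-th term is a polynomial of modulus at most $|b|^k|p_k||q_k|$. Hence the series is holomorphic on the open unit ball of $\mathbb C^n$ and bounded there by $\|p\|_{L^2}\|q\|_{L^2}$.

**Sub-Gaussian comparison [23, Chapter 2].** If a centered vector $Y$ satisfies (1), then for all $u\ge0$,
$$\Pr\big(\|Y\|_T>C(w+\sigma u)\big)\le2e^{-u^2}.\tag{5}$$

**Kahane's inequality [18].** A centered Gaussian vector $Y$ in any normed space satisfies $(\mathbb E\|Y\|^2)^{1/2}\le C\,\mathbb E\|Y\|$.

**Bourgain's example [19].** For arbitrarily large $k$, there are a norm on $\mathbb R^k$ and a function $f$ from a discrete cube to $\mathbb R^k$ with $\mathbb E\|f\|^2\le1$, whose degree-one Walsh part has $L^2$ norm at least $c\log k$.

### A.2 Two analytic lemmas

We first express a derivative through real function values, with most of the weight close to the origin.

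**Lemma A.1.** *There is a constant $C_1\ge1$ with the following property. For each integer $D\ge1$, there is a nonzero odd signed measure $\omega$ on $[-\frac14,\frac14]$ such that*
$$\|\omega\|\le C_1D,\qquad\int x^2\,d|\omega|\le\frac{C_1}D,\qquad\Big|f'(0)-\int f\,d\omega\Big|\le C_1Me^{-D/2}.$$
*Here $\|\omega\|$ is the total variation, and $f$ is any function holomorphic and bounded by $M$ on $\{|z|<\frac12\}$.*

*Proof.* Fix a smooth even function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. On $[-\pi,\pi]$, put
$$K(\phi)=\frac1\pi\sum_{k\ge1}k\,\eta(k/D)\sin k\phi .$$
The sequence $(k\eta(k/D))_{k\in\mathbb Z}$ has $O(D)$ nonzero terms. These terms are $O(D)$, and their fourth differences are $O(D^{-3})$. The trivial bound and four summations by parts give
$$|K(\phi)|\le CD^2(1+D|\phi|)^{-4}.$$
Let $\omega$ be the image of $4K(\phi)\,d\phi$ under $\phi\mapsto\frac14\sin\phi$. It is odd and satisfies the first two bounds.

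Since $\cosh1<2$, the function $h(\phi)=f(\frac14\sin\phi)$ is holomorphic and bounded by $M$ for $|\operatorname{Im}\phi|\le1$. Its Fourier coefficients therefore satisfy $|h_k|\le Me^{-|k|}$. Now
$$f'(0)=4\sum_kikh_k,\qquad\int f\,d\omega=4\sum_kik\,\eta(k/D)h_k .$$
The difference is at most $8M\sum_{k>D}ke^{-k}\le CMe^{-D/2}$. Finally, $f(z)=z$ gives $\int f\,d\omega=1$, so $\omega\ne0$. ∎

The next lemma is the core of the lower bound.

**Lemma A.2.** *Let $0<w\le M$. Let $F$ be holomorphic on the open unit ball of $\mathbb C^n$, with $|F|\le M$ and $\sum_i\partial_iF\equiv w$. Suppose $|F|\le\beta$ at all real points of the ball with at most $m$ nonzero coordinates. Then*
$$\beta\ge\frac{c\,m\,w}{n\,(\sqrt m+\log(nM/w))}.$$

*Proof.* Take $D=\lceil\sqrt m+2\log(4C_1nM/w)\rceil$, and let $\omega$ be given by Lemma A.1. In the Jordan decomposition $\omega=\omega_+-\omega_-$, the measure $\omega_-$ is the reflection of $\omega_+$. Set
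$$\kappa=\frac{m}{64C_1nD},\qquad p=\kappa\|\omega_+\|\le\frac m{128n},\qquad s=\frac\kappa{1-p}.$$
Then $\kappa\le s\le2\kappa$ and $s\sqrt m\le\frac14$.

*A random path.* Declare each coordinate active with probability $p$, independently. An active coordinate $i$ draws $x_i\sim\omega_+/\|\omega_+\|$ and an independent uniform time $t_i\in[0,1]$. It follows the path
$$a_i(t)=s(t_i-t)+\begin{cases}x_i,&t<t_i,\\-x_i,&t\ge t_i.\end{cases}$$
Inactive coordinates stay at zero.

Define a cost and a cutoff by
$$Q=\sum_{i\text{ active}}\Big(\frac1m+16x_i^2\Big),\qquad\chi=(1-Q)_+ .$$
Neither depends on $t$. Since $D^2\ge m$,
$$\mathbb EQ=\frac{n\kappa}2\int\Big(\frac1m+16x^2\Big)d|\omega|\le\frac{17}{128}<\frac14.\tag{6}$$
Thus $\mathbb E\chi\ge\frac34$. When $\chi>0$, fewer than $m$ coordinates are active, and $|a(t)|\le\frac14+s\sqrt m\le\frac12$ for all $t$.

*Telescoping.* Let $f_{i,t}(z)$ be the value of $F$ at $a(t)$ with coordinate $i$ replaced by $z$. This function depends only on the other coordinates. Suppose $\chi>0$. Add the continuous changes and the jumps along the path, and use $\sum_i\partial_iF=w$. This gives
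$$F(a(0))-F(a(1))=sw-s\sum_{i\text{ inactive}}\int_0^1f_{i,t}'(0)\,dt+\sum_{i\text{ active}}\big(f_{i,t_i}(x_i)-f_{i,t_i}(-x_i)\big).$$

Multiply by $\chi$ and take expectations. Let $Q_{-i}$ be the cost of the coordinates other than $i$, and put
$$\chi_i=(1-Q_{-i})_+,\qquad\chi_i(x)=\Big(1-Q_{-i}-\frac1m-16x^2\Big)_+ .$$
In the $i$-th summands, average over coordinate $i$ first. Since $(1-p)s=p/\|\omega_+\|=\kappa$, we obtain
$$sw\,\mathbb E\chi=\mathbb E\big[\chi\cdot(F(a(0))-F(a(1)))\big]+\kappa\sum_{i=1}^n\int_0^1\mathbb E\,\Delta_{i,t}\,dt,\tag{7}$$
where
$$\Delta_{i,t}=\chi_i\Big(f_{i,t}'(0)-\int f_{i,t}\,d\omega\Big)+\int\big(\chi_i-\chi_i(x)\big)f_{i,t}(x)\,d\omega(x).$$
We interpret $\Delta_{i,t}$ as zero when $\chi_i=0$.

*Bounding the errors.* Suppose $\chi_i>0$. At most $m-1$ other coordinates are active, and together they have norm at most $\frac12$. So $f_{i,t}$ is holomorphic and bounded by $M$ on $\{|z|<\frac12\}$, and it is bounded by $\beta$ on $[-\frac14,\frac14]$. Also, $0\le\chi_i-\chi_i(x)\le\frac1m+16x^2$. Hence
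$$|\Delta_{i,t}|\le C_1Me^{-D/2}+\beta\int\Big(\frac1m+16x^2\Big)d|\omega| .$$

By the choice of $D$ and by (6), the last term of (7) has modulus at most $\kappa w/4+\beta/2$. The first term on the right has modulus at most $2\beta$. Therefore
$$\tfrac34\kappa w\le\tfrac52\beta+\tfrac14\kappa w,$$
so $\beta\ge\kappa w/5$. Since $D\le C(\sqrt m+\log(nM/w))$, the lemma follows. ∎

### A.3 Proof of Theorem 2

Averaging $\mathcal A$ over its randomness preserves (2) and all expected shifts. We may therefore assume that it is deterministic.

*The attacks.* Write $X_i^\circ=\theta+\Sigma^{1/2}Z_i$, where $Z_0,Z_1,\dots,Z_n$ are independent standard Gaussian vectors. Let $V(g)\in T$ maximize $\langle v,\Sigma^{1/2}g\rangle$. Choose it as a measurable function of $\Sigma^{1/2}g$ that is odd away from zero. Then $\mathbb EV=0$ and $\mathbb E\langle V(g),\Sigma^{1/2}g\rangle=w$.

For $a\in\mathbb R^n$ with $|a|<1$, the vector
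$$g_a=\sum_{i=1}^na_iZ_i+\sqrt{1-|a|^2}\,Z_0$$
is standard Gaussian. If $a$ is supported on $S$, the clients in $S$ can compute $\pm V(g_a)$. Let $\beta$ be the supremum of
$$\big|\mathbb E\langle V(g_a),\mathcal A(X^\circ)-\theta\rangle\big|$$
over all $\theta$ and all such $a$ with at most $m$ nonzero coordinates. It suffices to bound $\beta$ from below.

*A wide prior.* Draw $\vartheta\sim N(0,\tau^2I)$ independently, and put $\theta=\Sigma^{1/2}\vartheta$ and $Y_i=\vartheta+Z_i$. The vector $B=\mathcal A(X^\circ)-\bar X^\circ$ is a function of $Y$, and
$$\mathcal A(X^\circ)-\theta=\Sigma^{1/2}\bar Z+B .$$
Bars denote averages over $i=1,\dots,n$. Since $\mathbb E[\bar Z\mid g_a]=\bar a\,g_a$,
$$F_\tau(a):=\mathbb E\langle V(g_a),\mathcal A(X^\circ)-\theta\rangle=\bar a\,w+\mathbb E\langle V(g_a),B\rangle.$$
We have $|F_\tau(a)|\le\beta$ when $a$ has at most $m$ nonzero coordinates.

*Holomorphic extension.* Choose a basis $v_1,\dots,v_\ell\in T$ of the span of $T$ with maximal absolute determinant. By Cramer's rule, $V(g)=\sum_jp_j(g)v_j$ with $|p_j|\le1$. Put $q_j=\langle v_j,B\rangle$. By (2),
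$$\|q_j\|_{L^2}\le dnw+\sigma\le2dnw .$$

Let $W_\tau=(I_n+\tau^2\mathbf 1\mathbf 1^\top)^{-1/2}$. Then $Y'=(W_\tau\otimes I)Y$ is standard Gaussian, each $q_j$ is a function of $Y'$, and $\mathbb E[Y_i'g_a^\top]=(W_\tau a)_iI$. Apply (4) to each pair $p_j,q_j$ and sum over $j$. This gives
$$\mathbb E\langle V(g_a),B\rangle=G_\tau(W_\tau a),$$
where $G_\tau$ is holomorphic on the unit ball of $\mathbb C^n$ and bounded by $2d^2nw$, uniformly in $\tau$.

*The limit.* As $\tau\to\infty$, $W_\tau$ tends to the orthogonal projection $\Pi$ onto $\mathbf 1^\perp$. By Montel's theorem, a subsequence of $G_\tau$ converges locally uniformly to a holomorphic function $G$. Along this subsequence, $F_\tau$ tends to
$$F(a)=\bar a\,w+G(\Pi a).$$
Since $\Pi\mathbf 1=0$, we have $\sum_i\partial_iF\equiv w$. Moreover, $|F|\le3d^2nw$ on the complex ball, and $|F|\le\beta$ at real points with at most $m$ nonzero coordinates. Lemma A.2 gives (3). ∎

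### A.4 Proof of Theorem 3

Let
$$\Xi=\max_{|S|\le m}\Big\|\sum_{i\in S}(X_i^\circ-\bar X^\circ)\Big\|_T,$$
and let $G^*$ be a set of $n-m$ unmodified clients. The centered clean updates sum to zero, so $\|\bar X_{G^*}-\bar X^\circ\|_T\le\Xi/(n-m)$. Consequently,
$$\mathcal I(G^*)\le\Xi+\frac{m\,\Xi}{n-m}\le\frac32\,\Xi .$$

Let $G$ be the selected set and $J=G\cap G^*$. Then $|J|\ge n/3$ and $|G\setminus J|\le m$. The identity
$$\sum_{i\in J}(X_i-\bar X_G)=-\sum_{i\in G\setminus J}(X_i-\bar X_G)$$
gives $\|\bar X_J-\bar X_G\|_T\le3\mathcal I(G)/n$. The same holds with $G^*$ in place of $G$. Since $\mathcal I(G)\le\mathcal I(G^*)$, the triangle inequality gives
$$\|\bar X_G-\bar X^\circ\|_T\le11\,\Xi/n .$$

For fixed $S$, the vector inside $\Xi$ equals
$$\sum_{i=1}^n\big(\mathbb 1_{i\in S}-|S|/n\big)(X_i^\circ-\theta).$$
The squared coefficients sum to at most $m$, so this vector satisfies (1) with $m\Sigma$. There are at most $(en/m)^m$ sets $S$. Apply (5) with $u^2=m\log(en/m)+\log(2/\delta)$ and take a union bound. ∎

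### A.5 Proof of Theorem 1

*Upper bound.* For $v\in T$, the variance of $\langle v,\bar X^\circ\rangle$ is at most $\sigma^2/n$. Add the bound of Theorem 3 and integrate its tail.

*The classical terms.* Let $v$ attain $\sigma$, and put $u=\Sigma v/\sigma$. Then $uu^\top\preceq\Sigma$ and $\langle v,u\rangle=\sigma$. Updates $(t+\xi_i)u$ with $\xi_i\sim N(0,1)$ satisfy (1). Estimating the normal mean $t$ then gives $R^*\ge\sigma/\sqrt n$.

Next let $q=\varepsilon/4$, $L=\sqrt{\log(1/\varepsilon)}$ and $b_i\sim\operatorname{Bernoulli}(q)$. The inequality
$$\log\mathbb Ee^{\lambda(b_i-q)}\le\frac{\lambda^2(1-2q)}{4\log((1-q)/q)}$$
of [24] shows that the updates $b_iLu$ satisfy (1). With probability at least $\frac34$, at most $m$ of them are nonzero, and the attacker replaces these by zero. The rule then sees the same input as under the point mass at zero. The two values of $\langle v,\theta\rangle$ differ by $qL\sigma$, so $R^*\ge c\varepsilon L\sigma$.

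*The width term.* If $n\ge md$, then $\sqrt m\,w/n\le\sigma/\sqrt n$ and there is nothing more to prove. Otherwise, $\log(dn)\le2\log d+\sqrt m$.

A rule that violates (2) has risk above $dnw$. For any other rule, apply Theorem 2 and condition on $(V,X_S^\circ)$. The remaining updates are independent of this pair. Hence some fixed trigger and fixed malicious updates give an expected shift at least as large as the right side of (3). This is at least
$$c\,\frac{\sqrt m\,w}{n}\min\Big\{1,\frac{\sqrt m}{\log d}\Big\}.$$
The maximum of the three lower bounds is at least their average. ∎

### A.6 Proofs of Proposition 1 and the corollaries

*Proposition 1.* We may assume (2). Use the prior and notation of Section A.3, and take vectors modulo the kernel of $\|\cdot\|_T$. Draw a uniform set $S$ of size $m$, and put
$$g=\frac1{\sqrt m}\sum_{i\in S}Z_i,\qquad\psi(g)=\mathbb E[\mathcal A(X^\circ)-\theta\mid g].$$
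Conditioning further on $\theta$, $S$ and $Z_S$ shows that $\|\psi(g)\|_T\le\operatorname{Risk}(\mathcal A)$. Averaging over $S$ gives
$$\mathbb E[\psi g^\top]=\sqrt m\,\mathbb E\big[(\Sigma^{1/2}\bar Z+B)\bar Z^\top\big]=\frac{\sqrt m}n\Sigma^{1/2}+\sqrt m\,\mathbb E[B\bar Z^\top].$$
The last term vanishes as $\tau\to\infty$. Indeed, $B$ is a function of $Y$ that is bounded in $L^2$, while $\mathbb E[\bar Z\mid Y]=\bar Y/(1+n\tau^2)$ tends to zero in $L^2$. The definition of $K_T$ now yields $\sqrt m\,w/n\le K_T\operatorname{Risk}(\mathcal A)$. ∎

*Corollary 1.* Let $E=\{u:u^\top\Sigma u\le\sigma^2\}$. For each $u$ on its boundary, there is an $O$ with $O\Sigma O^\top=\Sigma$ and $O^\top v=u$. Applying $O$ to $\theta$ and to all updates turns an attack on $u$ into an attack on $v$ with the same error distribution. So the rule has the same risk for $\{\pm v\}$ as for $E$. The ellipsoid has $K_E=1$ and width $\sigma\mathbb E|g|\ge c\sigma\sqrt d$. Apply Proposition 1. ∎

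*Corollary 2.* Take $\theta$, $S$ and $V$ from Section A.3. Obtain $X$ from $X^\circ$ by independently resampling the updates in $S$. Then $X$ is independent of $V$, and $\mathbb EV=0$. Therefore
$$\mathbb E\langle V,\mathcal A(X^\circ)-\theta\rangle=\mathbb E\langle V,\mathcal A(X^\circ)-\mathcal A(X)\rangle\le\mathbb E\|\mathcal A(X^\circ)-\mathcal A(X)\|_T.\qquad∎$$

### A.7 Proof of Theorem 4

*A bounded function with a large linear part.* Take the norm on $\mathbb R^k$ and the function $f$ from Bourgain's example. Put $\psi_0(g)=f(\operatorname{sign}g)$, so that $\mathbb E\|\psi_0\|^2\le1$. The columns of $U=\mathbb E[\psi_0g^\top]$ are $\sqrt{2/\pi}$ times the degree-one coefficients of $f$. Jensen's inequality, conditionally on the signs, and Kahane's inequality give
$$\mathbb E\|Ug\|\ge c\log k .$$
By conditioning on the projection of $g$ onto $(\ker U)^\perp$, we may assume that $g\in\mathbb R^N$ with $N\le k$ and that $U$ is injective.

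For every matrix $\Lambda$, Cauchy–Schwarz and Kahane's inequality give
$$|\mathbb E\langle\Lambda g,\psi_0\rangle|\le C\,\mathbb E\|\Lambda g\|_*,$$
where $\|\cdot\|_*$ is the dual norm. Extend this functional to $L^1$ by Hahn–Banach. It is represented by a function $\psi$ with $\|\psi\|\le C$ everywhere and $\mathbb E[\psi g^\top]=U$. Taking the odd part preserves both properties.

The function $h(\delta)=\mathbb E\psi(g+\delta)$ is odd and has derivative $U$ at zero. Differentiating the Gaussian density shows that its first and third derivatives along unit directions are bounded by $C$. Hence
$$\|U\delta\|\le C|\delta|,\qquad\|h(\delta)-U\delta\|\le C|\delta|^3.\tag{8}$$

*One block.* Let $n=2k^3$, and consider updates in $\mathbb R^k$ with covariance $UU^\top$. Write $\theta=\theta_\perp+U\vartheta$, with $\theta_\perp$ orthogonal to the range of $U$. The server recovers $\theta_\perp$ exactly by majority vote. It computes $Y_i=U^+X_i$, where $U^+$ is the pseudoinverse. For honest clients, $Y_i\sim N(\vartheta,I_N)$.

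Let $\hat\vartheta$ be the coordinatewise median of $Y_1,\dots,Y_{n/2}$. The server outputs
$$\hat\theta=\theta_\perp+U\hat\vartheta+\frac2n\sum_{i>n/2}\psi(Y_i-\hat\vartheta).$$

Put $\delta=\vartheta-\hat\vartheta$. Since $m\le\sqrt n$, each coordinate of $\hat\vartheta$ lies between honest order statistics within $O(\sqrt n)$ ranks of the middle. Its error therefore has third absolute moment $O(n^{-3/2})$. It follows that
$$\mathbb E|\delta|^3\le C(N/n)^{3/2}\le C/n .$$

The malicious updates are fixed, so each honest summand has conditional mean $h(\delta)$ given the first half. Each malicious summand is bounded by $C$. By (8),
$$\|\mathbb E\hat\theta-\theta\|\le Cm/n,\qquad\mathbb E\|\hat\theta-\theta\|^2\le C .$$

*Many blocks.* Take $n^2$ independent blocks and apply this rule to each. Then $d=kn^2=4k^7$. Let $T$ be the product of the dual unit balls, so that
$$w=n^2\,\mathbb E\|Ug\|\ge cn^2\log d .$$
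For fixed malicious updates, the errors in different blocks are independent. For each $v\in T$, the error $\langle v,\mathcal A(X)-\theta\rangle$ thus has mean at most $Cmn$ in modulus and variance at most $Cn^2$. Its root mean square is at most $Cmn$, which is at most $Cmw/(n\log d)$. ∎
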